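# A short proof of Pomet's necessary condition for dynamic equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pomet's theorem concerns two dynamic equivalent regular control systems. If their dimensions differ, the larger one is ruled. If they agree, each is covered, up to a nowhere dense set, by a ruled part and a part where the two are locally static equivalent. We derive this from two short lemmas of differential calculus. The theorem is proved in the form that the original argument uses. For $C^\infty$ systems, "ruled" means that some line has contact of infinite order at each point. For the global alternative in the analytic case, the domain of the equivalence in the prolonged system is assumed connected. The printed statement goes further on these two points, and two examples show that it is false on both.

## 1. Introduction

A control system prescribes, at each point of a state manifold, a submanifold of admissible velocities. Two systems are *static equivalent* when a change of state coordinates matches their solutions. They are *dynamic equivalent* when their solutions are matched by two mutually inverse differential operators. No bound is placed on the order of these operators, which makes dynamic equivalence hard to disprove.

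Rouchon [10] and Sluis [11] found an obstruction to equivalence with a trivial system: the velocity sets must be ruled. The underlying computation goes back to Hilbert [4]. Pomet [9, Theorem 4.2] extended the obstruction to arbitrary pairs of systems. His proof is the only one we know; Stackpole [12] quotes the result without proof. It follows several subsets through jet spaces of different orders, by means of four lemmas, and concludes with a theorem of Landsberg [5] on osculating lines.

This note gives a shorter proof, based on two changes. First, both systems are viewed as images of one space under *open* maps. This replaces the identities between images and preimages in [9, Proposition 5.1, Lemmas 5.4 and 5.5]. Second, we start from the open set where a system fails to be ruled, and show there, by a descending induction, that the transformation contains no derivative. Landsberg's theorem is not needed.

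Several ingredients are borrowed. It is standard that a dynamic equivalence becomes an isomorphism at infinite order [3, 8, 12]. The variation of the highest derivative comes from [4, 10, 11]. The rank argument, the limit of lines and the analytic continuation all appear in [9]; see also [1, Proposition 2.8] for a relative of Lemma 5.2 below.

The statement printed in [9] needs two corrections.

* Ruled systems are described there in two ways, presented as equivalent: by lines with contact of infinite order, and by lines that stay in the system up to its boundary. The proof in [9] establishes the first property. The two agree for analytic systems, but for $C^\infty$ systems the theorem is false with the second.
* In the analytic case, connectedness must be required of the domain in the prolonged system, as it is in the proof of [9, Lemma 5.3]. Connectedness of its projection to first jets is not enough.

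With these corrections we prove every case of the theorem, with no genericity or constant rank assumption on the transformations.

*Outline.* Sections 2 and 3 contain the notation, the definitions and the two counterexamples. The theorem is stated and discussed in Section 4. Its proof, in Section 5, does not use the examples.

## 2. Notations

Manifolds, systems and transformations are either all $C^\infty$ or all real analytic. Curves are always $C^\infty$.

Let $J^k(M)$ be the manifold of $k$-jets at $t=0$ of curves in $M$, so that $J^0(M)=M$ and $J^1(M)=TM$. The jet of a curve $\gamma$ at $t=0$ is written $j^k\gamma$; jets at other times are defined by translating time. For $A\subset J^k(M)$ and $\ell\le k$, the projection of $A$ in $J^\ell(M)$ is written $A_\ell$.

## 3. Systems and equivalence

### 3.1. Systems

A (regular) *system* on an $n$-dimensional manifold $M$ is an embedded sub-bundle $\Sigma\subset TM$ whose fibers $\Sigma_x$ are $m$-dimensional submanifolds of the spaces $T_xM$. A *solution* is a curve whose velocity stays in $\Sigma$. Near any of its points, in suitable coordinates $x=(x_{\mathrm I},x_{\mathrm{II}})\in\mathbb R^{n-m}\times\mathbb R^m$, the system has an equation
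$$E(x,\dot x):=\dot x_{\mathrm I}-f(x,\dot x_{\mathrm{II}})=0. \tag{3.1}$$

For $k\ge1$, the $k$-jets of solutions form a submanifold $\Sigma_k\subset J^k(M)$, with local coordinates
$$(x,u_1,\dots,u_k),\qquad u_i=x_{\mathrm{II}}^{(i)}. \tag{3.2}$$
Indeed, (3.1) determines the derivatives of $x_{\mathrm I}$ from these quantities. Conversely, any values with $(x,u_1)$ in the domain of $f$ are attained by taking $x_{\mathrm{II}}$ polynomial in $t$ and solving (3.1) for $x_{\mathrm I}$. In particular $\Sigma_1=\Sigma$, and the projections $\Sigma_k\to\Sigma_\ell$ and $\Sigma_k\to M$ are submersions.

### 3.2. Ruled systems

A *line through* $(x,v)\in\Sigma$ is a map $\lambda\mapsto(x,v+\lambda w)$ with $0\neq w\in T_xM$. It has *contact of infinite order* if the Taylor series of $E(x,v+\lambda w)$ at $\lambda=0$ is zero. We call the point $(x,v)$ *straight* if some line through it lies in $\Sigma$ for all small $|\lambda|$.

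**Definition 3.1.** Let $\mathcal O\subset TM$ be open.

* $\Sigma$ is *formally ruled* in $\mathcal O$ if through each point of $\mathcal O\cap\Sigma$ there is a line with contact of infinite order.
* $\Sigma$ is *ruled* in $\mathcal O$ if through each point of $\mathcal O\cap\Sigma$ there is a line that lies in $\mathcal O\cap\Sigma$ on an open interval around $0$, each finite endpoint of this interval giving a point of $\overline{\mathcal O\cap\Sigma}\setminus(\mathcal O\cap\Sigma)$.

These are the descriptions given in Proposition 3.7 and Definition 3.6 of [9], respectively.

**Proposition 3.2.** *(a) If every point of $\mathcal O\cap\Sigma$ is a limit of straight points, then $\Sigma$ is formally ruled in $\mathcal O$.*

*(b) An analytic system that is formally ruled in $\mathcal O$ is ruled in $\mathcal O$.*

*Proof.* (a) Let straight points $(x_i,v_i)$ tend to $(x,v)$. Normalize their directions $w_i$ in a chart, and extract a limit $w\ne0$. All derivatives of $E(x_i,v_i+\lambda w_i)$ vanish at $\lambda=0$. By continuity, so do those of $E(x,v+\lambda w)$.

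(b) By analyticity, a line with contact of infinite order lies in $\mathcal O\cap\Sigma$ on some open interval around $0$. Take the largest such interval. If a finite endpoint gave a point of $\mathcal O\cap\Sigma$, the equation (3.1) at that point would hold along the line on one side, hence on both sides. This contradicts maximality. ∎

### 3.3. Dynamic equivalence

Let $\Sigma'$ be a second system, on a manifold $M'$ of dimension $n'$. Let $\Omega\subset J^K(M)$ and $\Omega'\subset J^{K'}(M')$ be open. A map $\Phi:\Omega\to M'$ transforms a curve $x(\cdot)$ whose $K$-jet stays in $\Omega$ into the curve $t\mapsto\Phi(x(t),\dots,x^{(K)}(t))$. We take $K,K'\ge1$. This loses nothing, since $\Phi$ need not depend on all its arguments.

**Definition 3.3.** The systems are *dynamic equivalent over $\Omega$ and $\Omega'$* if there are maps $\Phi:\Omega\to M'$ and $\Psi:\Omega'\to M$ that induce, on every time interval, mutually inverse bijections between the solutions of $\Sigma$ whose $K$-jet stays in $\Omega$ and the solutions of $\Sigma'$ whose $K'$-jet stays in $\Omega'$.

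As in [9], the domains will be required to satisfy
$$\Omega_1\cap\Sigma=(\Omega\cap\Sigma_K)_1,\qquad \Omega'_1\cap\Sigma'=(\Omega'\cap\Sigma'_{K'})_1. \tag{3.3}$$

### 3.4. Static equivalence

**Definition 3.4.** Let $\mathcal O\subset TM$ and $\mathcal O'\subset TM'$ be open. The systems are *static equivalent* over $\mathcal O$ and $\mathcal O'$ if some diffeomorphism $\varphi:\mathcal O_0\to\mathcal O'_0$ satisfies $\varphi_*(\mathcal O\cap\Sigma)=\mathcal O'\cap\Sigma'$. Equivalently, $\varphi$ matches the solutions whose velocities stay in $\mathcal O$ and in $\mathcal O'$.

They are *locally static equivalent* over $\mathcal O$ and $\mathcal O'$ if they are static equivalent over each pair in some family of open sets $\mathcal O^\alpha\subset\mathcal O$, $\mathcal O'^\alpha\subset\mathcal O'$, where the $\mathcal O^\alpha$ cover $\mathcal O\cap\Sigma$ and the $\mathcal O'^\alpha$ cover $\mathcal O'\cap\Sigma'$.

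### 3.5. Examples

**1.** *A $C^\infty$ equivalence with $n>n'$, satisfying (3.3), where $\Sigma$ is not ruled in $\Omega_1$.* The velocity sets will be a classical surface, a planar triangle with three cylindrical flaps [2, §5-8].

Let $D\subset\mathbb R^2$ be the open unit disc, and set
$$e_1=(0,1),\quad e_{2,3}=(\pm\tfrac{\sqrt3}2,-\tfrac12),\qquad w_1=(1,0),\quad w_{2,3}=(1,\pm\sqrt3),$$
so that $e_i\cdot w_i=0$. The three caps $\{v\in D: e_i\cdot v>\frac12\}$ are disjoint, and every diameter of $D$ meets one of them. Take $h$ of class $C^\infty$, zero on $(-\infty,\frac12]$ and positive elsewhere, and put
$$F(v)=(F_1(v),F_2(v))=\sum_i h(e_i\cdot v)\,w_i.$$

Let $y(\cdot)$ be a plane curve and $\eta=y\pm F(\dot y)$. If $\dot y$ and $\dot\eta$ both lie in $D$, then $F(\dot\eta)=F(\dot y)$. Indeed, if $\dot y$ is in no cap, then $\dot\eta=\dot y$. If it is in the $i$th cap, then $\dot\eta-\dot y$ is a multiple of $w_i$, so $e_i\cdot\dot\eta=e_i\cdot\dot y$ and $\dot\eta$ is in the same cap. Hence the transformations $\eta=y+F(\dot y)$ and $y=\eta-F(\dot\eta)$ invert each other as long as both velocities lie in $D$.

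On $\mathbb R^3$, with coordinates $(c,y_1,y_2)$, consider
$$\Sigma:\quad \dot c=y_1+F_1(\dot y).$$
This equation reads $\dot c=\eta_1$. So $\Sigma$ is dynamic equivalent to the trivial system $T\mathbb R^2$ through $z=(c,\eta_2)$, with inverse given by $c=z_1$, $\eta=(\dot z_1,z_2)$, $y=\eta-F(\dot\eta)$. The domains are
$$\Omega=\{\dot y\in D,\ \dot y+dF(\dot y)\ddot y\in D\}\subset J^2(\mathbb R^3),$$
$$\Omega'=\{\dot\eta\in D,\ \dot\eta-dF(\dot\eta)\ddot\eta\in D\}\subset J^3(\mathbb R^2).$$
Taking $\ddot y=0$ shows that $\Omega_1=\{\dot y\in D\}$ and that $\Omega$ satisfies (3.3). For a trivial system, (3.3) is automatic.

Above the origin of $\mathbb R^3$, the set $\Omega_1\cap\Sigma$ is the graph of $F_1$ over $D$. If $\Sigma$ were ruled in $\Omega_1$, the line through the point $\dot y=0$ would make $F_1$ affine on a whole diameter. But on each diameter $F_1$ vanishes near the center and is positive somewhere.

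**2.** *An analytic equivalence with $n=n'$, satisfying (3.3), where $\Omega_1\cap\Sigma$ and $\Omega'_1\cap\Sigma'$ are connected but the systems are neither ruled nor locally static equivalent.* On $\mathbb R^3$, with coordinates $(y,r,c)$, let
$$\Sigma=\Sigma':\quad \dot c=\dot y^2+r\,\dot r^2 .$$
On $\{r<0\}$ use the coordinates $a=y+\frac23(-r)^{3/2}$, $b=y-\frac23(-r)^{3/2}$ and $c$, whose range is $\{a>b\}$. The equation becomes $\dot c=\dot a\dot b$, a well-known example usually attributed to Rouchon. For curves with $\ddot a>0$, the transformation
$$(a,b,c)\mapsto(a,\beta,\kappa),\qquad \beta=b+\dot a/\ddot a,\qquad \kappa=c-a+\dot a^2/\ddot a \tag{3.4}$$
is inverted by subtracting the same terms. It satisfies $\dot\kappa-\dot a\dot\beta=\dot c-\dot a\dot b$.

Consider the inequalities
$$\ddot a>0,\quad a>b,\quad a>\beta,\quad \ddot b>0,\quad \ddot\beta>0,\quad \dot\beta>0.$$
They define an open set $B$ of 4-jets of $(a,b,c)$, and also an open set $B'$ of 4-jets of $(a,\beta,\kappa)$. On both sets $\ddot y>0$, so both are disjoint from
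$$A=\{(\dot y,\dot r)\ne0,\ \ddot y<0\}\subset J^4(\mathbb R^3).$$
The identity on $A$ and (3.4) on $B$ therefore define an analytic equivalence over $\Omega=A\cup B$ and $\Omega'=A\cup B'$. Condition (3.3) holds because these sets put no restriction on the jet of the third coordinate.

The set $\Omega'_1\cap\Sigma$ is $\Sigma$ minus the zero section, which is connected and dense in $\Sigma$. The set $\Omega_1\cap\Sigma$ contains it, so it is connected too. It also contains a zero vector, because the solution $(a,b,c)=(1+t^2,\,t^2,\,\frac43t^3)$ has its jet at $t=0$ in $B$. Tangent maps preserve zero vectors, so the systems are not locally static equivalent over $\Omega_1$ and $\Omega'_1$. Nor are they ruled there, since for $r>0$ the velocity sets are elliptic paraboloids.

## 4. Necessary conditions

### 4.1. Main idea of the proof

Suppose that $z=\Phi(x,u_1,\dots,u_k)$ with $k\ge1$. Then $\dot z$ is an affine function of $u_{k+1}$, while $z$ does not depend on $u_{k+1}$. This is the observation behind the criterion of [10, 11]; see also [6, 7] for background on flatness. Where $\Sigma'$ contains no segments, the affine function must be constant, and so $u_k$ disappears from $\Phi$. Repeating this leaves $z=\varphi(x)$, and invertibility forces $\varphi$ to be a submersion.

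### 4.2. The result

**Theorem 4.1.** *Let $\Sigma$ and $\Sigma'$ be regular systems on manifolds of dimensions $n$ and $n'$. Assume that they are dynamic equivalent over open sets $\Omega$ and $\Omega'$ satisfying (3.3).*

*(a) If $n>n'$, then $\Sigma$ is formally ruled in $\Omega_1$. If $n<n'$, then $\Sigma'$ is formally ruled in $\Omega'_1$.*

*(b) If $n=n'$, there are open sets $\mathcal R,\mathcal S\subset\Omega_1$ and $\mathcal R',\mathcal S'\subset\Omega'_1$ such that the systems are formally ruled in $\mathcal R$ and $\mathcal R'$ respectively, are locally static equivalent over $\mathcal S$ and $\mathcal S'$, and*
$$\begin{aligned}\Omega_1&=\overline{\mathcal R\cap\Sigma}\,\cup\,\mathcal S=\mathcal R\,\cup\,\overline{\mathcal S\cap\Sigma},\\ \Omega'_1&=\overline{\mathcal R'\cap\Sigma'}\,\cup\,\mathcal S'=\mathcal R'\,\cup\,\overline{\mathcal S'\cap\Sigma'},\end{aligned} \tag{4.1}$$
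*with closures taken in $\Omega_1$ and $\Omega'_1$.*

*(c) In the analytic case, (a) and (b) hold with "ruled" in place of "formally ruled". If moreover $n=n'$ and one of $\Omega\cap\Sigma_K$, $\Omega'\cap\Sigma'_{K'}$ is connected, then either both systems are ruled, in $\Omega_1$ and $\Omega'_1$ respectively, or they are locally static equivalent over $\Omega_1$ and $\Omega'_1$.*

Three comments relate this to [9, Theorem 4.2].

**1.** By Example 1, the word "formally" cannot be removed from (a) in the $C^\infty$ case. However, wherever the theorem asserts that a system is formally ruled, the proof gives true segments through a dense open set of its points. We do not decide whether, in the $C^\infty$ case, every such point is straight.

**2.** By Example 2, connectedness of $\Omega_1\cap\Sigma$ and $\Omega'_1\cap\Sigma'$ does not suffice in (c). It does suffice when the open surjection $\Omega\cap\Sigma_K\to\Omega_1\cap\Sigma$ has connected fibers, for it then implies our hypothesis.

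**3.** Formula (4.1) implies the coverings $\Omega_1=\overline{\mathcal R}\cup\mathcal S=\mathcal R\cup\overline{\mathcal S}$ stated in [9]. We intersect with $\Sigma$ because, when $m<n$, those weaker coverings are also achieved by $\mathcal R=\mathcal S=\Omega_1\setminus\overline\Sigma$, where all the conclusions hold vacuously.

## 5. Proofs

### 5.1. Preliminaries: one space and two open maps

Put $N=\Omega_1\cap\Sigma$ and $N'=\Omega'_1\cap\Sigma'$. Let $X$ be the set of germs $\gamma$ at $t=0$ of solutions of $\Sigma$ with $j^K\gamma\in\Omega$. Give it the topology with basis
$$[B]=\{\gamma\in X:\ j^k\gamma\in B\},\qquad k\ge K,\quad B\text{ open in }\Sigma_k,\quad B_K\subset\Omega.$$
Each map $j^\ell:X\to\Sigma_\ell$ is continuous. It is also open: a basic set can be written as $[B]$ with $k\ge\ell$, and its image is then $B_\ell$, which is open by Section 3.1. Define $X'$ in the same way.

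By Definition 3.3, $\Phi$ induces a bijection $T:X\to X'$ whose inverse is induced by $\Psi$. By the chain rule, $j^k(T\gamma)$ is a continuous function of $j^{k+K}\gamma$, and similarly for $T^{-1}$. So $T$ is a homeomorphism. Together with (3.3), this shows that
$$p:X\to N,\quad p(\gamma)=j^1\gamma,\qquad\text{and}\qquad q:X\to N',\quad q(\gamma)=j^1(T\gamma),$$
are *continuous, open and onto*.

### 5.2. Proof of Theorem 4.1

Let $L$ be the interior, in $N$, of the set of straight points of $N$. Define $L'\subset N'$ likewise. Closures are taken in $\Omega_1$ or $\Omega'_1$.

Say that $\Phi$ has *order zero* at $\gamma\in X$ if its restriction to $\Sigma_K$ is, near $j^K\gamma$, a function of $x$ alone. Call $\gamma$ *static* if there are an open neighborhood $W$ of $\gamma$ and a diffeomorphism $\varphi$ between open subsets of $M$ and $M'$ such that
$$T\delta=\varphi\circ\delta\quad\text{for all }\delta\in W. \tag{5.1}$$
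The static germs form an open set $U\subset X$. The notion is symmetric in the two systems: since $T$ is a homeomorphism, $\gamma$ is static for $T$ exactly when $T\gamma$ is static for $T^{-1}$.

**Lemma 5.1.** *If $q(\gamma)\notin\overline{L'}$, then $\Phi$ has order zero at $\gamma$.*

**Lemma 5.2.** *If $\Phi$ has order zero at $\gamma$, then $n\ge n'$. If in addition $n=n'$, then $\gamma$ is static.*

We deduce the theorem first, and then prove the lemmas.

*Part (a).* If $n<n'$, the lemmas give $N'=q(X)\subset\overline{L'}$, and Proposition 3.2(a) applies. The case $n>n'$ is symmetric.

*Part (b).* The lemmas, applied to $T^{-1}$ and to $T$, give
$$N\subset\overline L\cup p(U),\qquad N'\subset\overline{L'}\cup q(U). \tag{5.2}$$
Set
$$\mathcal R=\Omega_1\setminus\overline{N\setminus\overline L},\qquad \mathcal S=\Omega_1\setminus\overline{N\setminus p(U)},$$
and define $\mathcal R',\mathcal S'$ in the same way from $L'$ and $q(U)$. As $L$ and $p(U)$ are open in $N$, we have
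$$L\subset\mathcal R\cap\Sigma\subset\overline L,\qquad \mathcal S\cap\Sigma=p(U).$$
So $\Sigma$ is formally ruled in $\mathcal R$, by Proposition 3.2(a). By (5.2), $\Omega_1\setminus\mathcal S\subset\overline L$ and $\Omega_1\setminus\mathcal R\subset\overline{p(U)}$, which is the first line of (4.1). The same holds for $\Sigma'$.

For $W$ and $\varphi$ as in (5.1), the tangent map $\varphi_*$ sends $p(W)$ onto $q(W)$. These sets are open in $\Sigma$ and $\Sigma'$. Write them as $\mathcal O\cap\Sigma$ and $\mathcal O'\cap\Sigma'$, with $\mathcal O\subset\mathcal S$ and $\mathcal O'\subset\mathcal S'$ open and lying above the open sets $p(W)_0$ and $q(W)_0$. Then $\varphi$ restricts to a static equivalence over $\mathcal O$ and $\mathcal O'$. Since the sets $W$ cover $U$, the systems are locally static equivalent over $\mathcal S$ and $\mathcal S'$.

*Part (c).* The first assertion is Proposition 3.2(b). For the second, assume by symmetry that $\Omega\cap\Sigma_K$ is connected. If $U=\varnothing$, then (5.2) gives $\mathcal R=\Omega_1$ and $\mathcal R'=\Omega'_1$. Otherwise, the derivative of $\Phi$ along the fibers of $\Sigma_K\to M$ vanishes on the nonempty open set $j^K(U)$. Being analytic, it vanishes on all of $\Omega\cap\Sigma_K$. So $\Phi$ has order zero everywhere, and $U=X$ by Lemma 5.2. Hence $\mathcal S=\Omega_1$ and $\mathcal S'=\Omega'_1$. ∎

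*Proof of Lemma 5.1.* Recall that $q(\delta)$ is a continuous function of $j^{K+1}\delta$. In the coordinates (3.2) on $\Sigma_{K+1}$, choose a product $B$ of open intervals around $j^{K+1}\gamma$, so small that $B_K\subset\Omega$ and $q([B])\cap L'=\varnothing$.

Suppose that, on $B$, the map $\Phi$ depends only on $(x,u_1,\dots,u_k)$, where $1\le k\le K$. This holds for $k=K$. By the chain rule, for $\delta\in[B]$,
$$q(\delta)=\Bigl(\Phi,\ g+\frac{\partial\Phi}{\partial u_k}\,u_{k+1}\Bigr),$$
where $\Phi$, $g$ and $\partial\Phi/\partial u_k$ depend only on $(x,u_1,\dots,u_k)$.

Let $G\subset[B]$ be the open set where $\partial\Phi/\partial u_k\ne0$. Given $\delta\in G$, move $u_{k+1}$ alone, in a direction outside the kernel of $\partial\Phi/\partial u_k$. Every point of $B$ is the jet of a germ in $X$, so this traces a segment of $\Sigma'$ centered at $q(\delta)$. Thus $q(G)$ consists of straight points. It is open because $q$ is open, so $q(G)\subset L'$. By the choice of $B$, this forces $G=\varnothing$.

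Hence $\Phi$ does not depend on $u_k$ on $B$. Descending from $k=K$ to $k=1$ proves the lemma. ∎

*Proof of Lemma 5.2.* Write $\Phi=\varphi(x)$ on an open neighborhood $B$ of $j^K\gamma$ in $\Omega\cap\Sigma_K$. Then $T\delta=\varphi\circ\delta$ for all $\delta\in W=[B]$. Every $\zeta\in T(W)$ therefore satisfies
$$\varphi\bigl(\Psi(j^{K'}\zeta)\bigr)=\zeta(0).$$
So, on the open subset $j^{K'}(T(W))$ of $\Sigma'_{K'}$, the map $\varphi\circ\Psi$ is the projection to $M'$, which is a submersion. It follows that $d\varphi$ is onto at $\Psi(j^{K'}T\gamma)=\gamma(0)$, and $n\ge n'$. If $n=n'$, then $\varphi$ is a diffeomorphism near $\gamma(0)$ by the inverse function theorem, and shrinking $W$ gives (5.1). ∎
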